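# The EM algorithm for emission tomography with unknown attenuation: a global convergence analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the attenuation is unknown, emission tomography leads to a nonlinear ill-posed equation whose Poisson likelihood is not concave. We prove global convergence of two EM algorithms for this equation. The projection operator may be any Markov operator, the exact data must come from the model, and the attenuation factors are confined to a known interval $[\kappa,1]$.

The first algorithm is the MLACF iteration of time-of-flight tomography, with a vanishing floor on the iterates. If a solution is bounded by a multiple of the initial guess, its residual is $O(\ln^2k/k)$ plus a multiple of the noise level. For finite dimensional problems with exact data, the iterates converge to a solution without a floor. The second algorithm treats the absorbed photons as missing data. If the data are bounded by a multiple of the background and the bound $\kappa$ is strict, it converges strongly in $L^1$ from any initial guess at finite Kullback-Leibler distance from a solution, and a discrepancy principle turns it into a regularization method. In planar time-of-flight tomography, both algorithms then recover the activity up to a constant factor.

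## 1 Introduction

The Expectation-Maximization (EM) algorithm

$$x_{k+1}=x_k\,A^*\!\left(\frac{y}{Ax_k}\right)$$

is the standard method for a positive linear equation $Ax=y$ with Poisson data, notably in positron emission tomography (PET) [15]. Its theory rests on one inequality: if $Az=y$ and $d$ is the Kullback-Leibler divergence, then

$$d(z,x_k)-d(z,x_{k+1})\ge d(y,Ax_k). \tag{1}$$

See [10], [16] and the survey [4]. Resmerita, Engl and Iusem [13] extended (1) to perturbed data and derived a stopping rule for kernels bounded away from zero. They pointed out that this hypothesis fails in PET. They asked for weaker hypotheses, for strong convergence and rates, and for an EM algorithm for *nonlinear* equations that admits such an analysis.

We take up these questions for the nonlinear equation that arises in PET itself:

$$F(x,a):=a\,Ax+b=y. \tag{2}$$

The data are indexed by a line $\ell$ and a time-of-flight (TOF) coordinate $u$. The known background $b$ accounts for random and scattered events. The unknowns are the activity $x$ and the probability $a(\ell)$ that a photon pair travelling along $\ell$ is not absorbed.

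Defrise, Rezaei and Nuyts [5] showed that TOF data determine the attenuation up to a constant factor, which opens the way to reconstruction without a transmission scan. Their maximum likelihood algorithm is called MLACF [6], [14]. For the discrete problem with $b=0$, it is shown in [6] that the likelihood increases, that the iteration is asymptotically regular and that limit points are stationary. That paper also excludes spurious local maxima for consistent data. A related discrete model and an alternating scheme for it are studied in [9]. We know of no global rate for MLACF, and of no convergence or regularization result for it in infinite dimensions.

The usual theory of nonlinear iterative regularization [7] is local and assumes the tangential cone condition. That condition forces the solution set to be locally affine, whereas (2) is solved along the curve $(\lambda z,a/\lambda)$. Equation (2) does become linear in $(x,1/a)$ after division by $a$. The negative log-likelihood, however, can have disconnected sublevel sets in any coordinates (Example 6.3).

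Our results concern two algorithms, called M and E below. They require neither a good initial guess nor a lower bound on the kernel.

- Algorithm M is MLACF with $a$ restricted to $[\kappa,1]$ and with a floor $x_k\ge\varepsilon_kx_0$. For $\varepsilon_k=k^{-p}$, $p\geq1$, a solution $z\le Mx_0$ and noise level $\delta\le1$, its residual is at most $2\delta/\kappa^2+C\ln^2(2Mk)/k$. The constant $C$ does not depend on the operator or on the dimension (Theorem 5.1). For finite dimensional exact data, the iterates converge without a floor (Theorem 4.2).
- Algorithm E satisfies (1) up to the factor $\kappa$. Under condition (B) below it converges strongly, both for exact data and, with a stopping rule, as $\delta\to0$ (Theorems 4.1 and 6.2).
- In planar TOF tomography, and under the same hypotheses, the normalized reconstructions converge in the Wasserstein distance. The rate is algebraic if $z$ is Lipschitz (Theorem 7.2).

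The starting point is that (1) survives line by line, with a positive weight, once $a$ has been fitted on each line. A similar use of the optimality of a nuisance parameter occurs in the Isotron algorithm [11]. For MLACF there is a second difficulty: the natural distance to the solution changes at every step. We bound its total variation by the decrease of the residual itself. The floor plays the role here that it has in tracking bounds for online learning [8].

The paper is organized as follows. Section 2 contains the assumptions and the algorithms, and Section 3 the basic inequalities. Sections 4 and 5 treat exact and noisy data, and Section 6 the stopping rule. Section 7 applies the results to TOF tomography.

## 2 Notation and assumptions

Let $\Omega,\Lambda,U$ be $\sigma$-finite measure spaces and $\Sigma=\Lambda\times U$. For a function $g$ on $\Sigma$ we write $\bar g(\ell)=\int_Ug(\ell,u)\,du$. Functions on $\Lambda$ are also regarded as functions on $\Sigma$. Quotients with numerator zero are zero. Let

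$$\varphi(p,q)=p\ln\frac pq-p+q,\qquad d(g,h)=\int\varphi(g,h).$$

Fix $\kappa\in(0,1)$, and call a measurable function $a:\Lambda\to[\kappa,1]$ *admissible*. We assume throughout:

**(A1)** *The operator $A:L^1(\Omega)\to L^1(\Sigma)$ is induced by a transition probability $P$, that is, $A^*g(t)=\int g(s)\,P(t,ds)$.* In particular, $A$ is positive and $\int Ax=\int x$.

**(A2)** *We have $0\le b\in L^1(\Sigma)$, and $y=F(z,a^\dagger)$ for some nonzero $0\le z\in L^1(\Omega)$ and some admissible $a^\dagger$.*

**(A3)** *The available data $\eta=y^\delta\geq0$ are integrable and satisfy $d(y^\delta,y)\le\delta\le1$.* Exact data correspond to $\delta=0$.

The following condition is used only for Algorithm E, and only where stated.

**(B)** *There is $K\ge1$ such that $y\le Kb$ and $y^\delta\le Kb$ for all $\delta$. Moreover, $d(y,y^\delta)\le\delta$ and $\operatorname{ess\,inf}a^\dagger>\kappa$.*

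Both algorithms start from a positive $x_0\in L^1(\Omega)$. For the current pair $(x_k,a_k)$, put

$$F_k=F(x_k,a_k),\quad f_k=d(\eta,F_k),\quad r_k=\frac\eta{F_k},\quad N_k=A^*(a_kr_k),\quad D_k=A^*a_k .$$

Note that $\kappa\le D_k\le1$. We add a superscript $\delta$ when noisy and exact iterates are compared.

**Algorithm M.** Choose an admissible $a_0$ and a nonincreasing sequence with $0\le\varepsilon_k\le1/k$. With $\Pi$ the projection onto $[\kappa,1]$, let

$$x_{k+1}=\max\left\{\varepsilon_{k+1}x_0,\;x_k\frac{N_k}{D_k}\right\},\qquad a_{k+1}=\Pi\left(\frac{a_k\bar\eta}{\int_U\left[a_kAx_{k+1}+b\eta/F(x_{k+1},a_k)\right]du}\right). \tag{3}$$

For $b=0$ the second formula is $a_{k+1}=\Pi(\bar\eta/\overline{Ax_{k+1}})$. Apart from $\Pi$ and the floor, (3) is then the iteration of [6]. For $b\ne0$ the attenuation step is a damped form of the EM step in [14], of the type studied in [2].

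**Algorithm E.** Let $a_k(\ell)$ be the smallest minimizer of $c\mapsto\int_U\varphi(\eta,cAx_k+b)\,du$ on $[\kappa,1]$, and let

$$x_{k+1}=x_kR_k,\qquad R_k=A^*(1-a_k+a_kr_k)=1-D_k+N_k. \tag{4}$$

This is the EM step for $x$ when the absorbed photons belong to the complete data. Algorithm E is thus an ECME algorithm in the sense of [12].

We recall some properties of $d$. Part (ii) is [13, Lemma 2.1], and the others are elementary.

**Lemma 2.1**

i) $(\sqrt p-\sqrt q)^2\le\varphi(p,q)$. If $p\le Kq$ with $K\ge1$, then $\varphi(p,q)\le4K(\sqrt p-\sqrt q)^2$.

ii) $\|g-h\|_1^2\le\left(\frac23\|g\|_1+\frac43\|h\|_1\right)d(g,h)$.

iii) $p\le2q+\varphi(p,q)$ and $q\le2p+2\varphi(p,q)$.

## 3 Basic properties of the algorithms

In this section we suppose that $f_0<\infty$. This holds under the hypotheses of each theorem below. Let

$$g_k=\int_U(1-r_k)\,Ax_k\,du$$

be the derivative of the residual with respect to $a(\ell)$.

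**Proposition 3.1**

i) For Algorithm E, we have $f_k-f_{k+1}\ge d(x_{k+1},x_k)$, and $(c-a_k)g_k\ge0$ for all $c\in[\kappa,1]$.

ii) For Algorithm M, we have $\|x_k\|_1\le\|x_0\|_1+\|\eta\|_1/\kappa$ and

$$f_k-f_{k+1}\ge\kappa\,d(x_{k+1},x_k)+\frac12\int_\Lambda\bar\eta\,(a_{k+1}-a_k)^2. \tag{5}$$

For $k\ge1$ there is a function $\tilde g_k$ such that

$$(c-a_k)\tilde g_k\ge0\quad\forall c\in[\kappa,1],\qquad|g_k-\tilde g_k|\le\kappa^{-2}\bar\eta\,|a_k-a_{k-1}|. \tag{6}$$

**Proof:** Write $x_{k+1}=x_kv$. The quotient $F(x_{k+1},a_k)/F_k$ is an average of $v$ and $1$. Jensen's inequality therefore gives the usual EM majorization

$$d(\eta,F(x_{k+1},a_k))-f_k\le\int x_k\left[D_k(v-1)-N_k\ln v\right]. \tag{7}$$

i) Here $v=R_k$. Adding $(1-D_k)(v-1-\ln v)\ge0$ to the bracket turns it into $-\varphi(v,1)$. The attenuation step does not increase the residual, and the second claim is its optimality condition.

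ii) The mass bound follows from $\int x_kN_k\le\|\eta\|_1$. At each point either $N_k=D_kv$, or the floor is active, in which case $N_k\le D_kv$ and $v\le1$. In both cases the bracket in (7) is at most $-D_k\varphi(v,1)$. This gives the first term in (5).

Now fix a line, put $a=a_k(\ell)$, and let $H(c)=\int_U\varphi(\eta,cAx_{k+1}+b)\,du$. Then $0\le H''(c)\le\bar\eta/c^2$, so $H$ is majorized by

$$S(c)=H(a)+H'(a)(c-a)+\bar\eta\left(\frac ca-1-\ln\frac ca\right).$$

The denominator in (3) equals $aH'(a)+\bar\eta$. Hence $a_{k+1}$ minimizes $S$ on $[\kappa,1]$. Since $S''\ge\bar\eta$, we get $H(a)-H(a_{k+1})\ge\frac12\bar\eta(a_{k+1}-a)^2$, which proves (5). Finally, take $\tilde g_{k+1}=S'(a_{k+1})$. Then (6) follows from $S'(a)=H'(a)$ and $0\le S''-H''\le\kappa^{-2}\bar\eta$. □

The next result replaces (1). Its first part extends inequality (32) of [13].

**Proposition 3.2** Let $(z,a^\dagger)$ be any solution of (2) with $a^\dagger$ admissible, and put

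$$J_k=\int_\Lambda\frac{a_k}{a^\dagger}(a^\dagger-a_k)\,g_k .$$

i) For Algorithm E we have $J_k\ge0$. If $d(z,x_k)$ and $d(y,\eta)$ are finite, then

$$d(z,x_k)-d(z,x_{k+1})\ge\kappa\,d(y,F_k)-\kappa^{-1}d(y,\eta)+J_k. \tag{8}$$

ii) Let $\rho=\eta/y$ and $W_k=zA^*(a_k\rho)$. For Algorithm M,

$$\int W_k\ln\frac{N_k}{D_k}+\int x_k(D_k-N_k)\ge\kappa f_k-\kappa^{-1}\delta+J_k. \tag{9}$$

**Proof:** We drop the index $k$. Both parts use the bounds $\kappa\le a/a^\dagger\le\kappa^{-1}$ and the identities

$$aAz=\frac a{a^\dagger}(y-b),\qquad aAx=\frac a{a^\dagger}\left[(F-b)+(a^\dagger-a)Ax\right].$$

Since $a$ and $a^\dagger$ do not depend on $u$, the second identity gives

$$\int x(D-N)=\int aAx\,(1-r)=\int\frac a{a^\dagger}(F-b)(1-r)+J. \tag{10}$$

i) Proposition 3.1(i) shows that $J\ge0$. The left side of (8) equals $\int z\ln R+\int x(D-N)$, and $\ln R\ge A^*(a\ln r)$ by Jensen's inequality. So the left side is at least

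$$\int\frac a{a^\dagger}\left[(y-b)\ln r+(F-b)(1-r)\right]+J.$$

The bracket equals $\varphi(y,F)-\varphi(y,\eta)+b(r-1-\ln r)$, and the last term is nonnegative.

ii) Let $G=A^*(a\rho)$. Since $r=\rho\,y/F$, Jensen's inequality gives $G\ln(N/G)\ge A^*(a\rho\ln(y/F))$. Also, $G\ln(G/D)\ge G-D$. Add these inequalities, multiply by $z$, integrate and use (10). The left side of (9) is then at least

$$\int\frac a{a^\dagger}\left[(y-b)\left(\rho\ln\frac yF+\rho-1\right)+(F-b)(1-r)\right]+J.$$

This bracket equals $\varphi(\eta,F)-\varphi(\eta,y)+b\,\varphi(\rho,r)$. □

## 4 Convergence for exact data

**Theorem 4.1** Let $\eta=y$ and $d(z,x_0)<\infty$. Then Algorithm E has the following properties.

i) The sequence $d(z,x_k)$ is nonincreasing, and $f_k\le\dfrac{d(z,x_0)}{\kappa(k+1)}$.

ii) If (B) holds, there is a solution $(x_\infty,a_\infty)$ of (2), with $a_\infty$ admissible and $d(x_\infty,x_0)<\infty$, such that

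$$d(x_\infty,x_k)\to0,\qquad\|x_k-x_\infty\|_1\to0,\qquad\int|a_k-a_\infty|\,Ax_\infty\to0 .$$

**Proof:** i) Sum (8) and use the monotonicity of $f_k$.

ii) Replace $(z,a^\dagger)$ by $(z/\lambda,\lambda a^\dagger)$, with $\lambda<1$ close to $1$. We may then assume that $\kappa+\gamma\le a^\dagger\le1-\gamma$ for some $\gamma>0$. Wherever $g_k\ne0$, the value $a_k$ is an endpoint of $[\kappa,1]$. Thus $J_k\ge\kappa\gamma\|g_k\|_1$, and (8) yields

$$\sum_k\left(f_k+\|g_k\|_1\right)<\infty. \tag{11}$$

We now adapt the Cauchy sequence argument of [7]. For $m<n$, the inequality $\ln R_j\le R_j-1$ gives

$$d(x_n,x_m)=\sum_{j=m}^{n-1}\int\left[x_n\ln R_j-x_j(R_j-1)\right]\le\sum_{j=m}^{n-1}\int a_j(r_j-1)\,A(x_n-x_j).$$

Since $a_nA(x_n-x_j)=F_n-F_j-(a_n-a_j)Ax_j$, the $j$-th term on the right is at most

$$\kappa^{-1}\left(\int|r_j-1|\,|F_n-F_j|+\|g_j\|_1\right).$$

Put $h_i=|\sqrt{F_i}-\sqrt y|$, so that $|F_i-y|\le h_i^2+2h_i\sqrt y$. From $r_j\le K$ we get $|r_j-1|\le K$ and $|r_j-1|\sqrt y=(r_j+\sqrt{r_j})h_j\le2Kh_j$. Hence

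$$|r_j-1|\,|F_i-y|\le3Kh_i^2+2Kh_j^2 .$$

Apply this with $i=n$ and $i=j$, and use $\int h_i^2\le f_i$ and $f_n\le f_j$. We obtain

$$d(x_n,x_m)\le\kappa^{-1}\sum_{j\ge m}\left(10Kf_j+\|g_j\|_1\right). \tag{12}$$

By (11) and Lemma 2.1, the sequence $x_k$ is bounded and Cauchy in $L^1$. Let $x_\infty$ be its limit. By Fatou's lemma, (12) also holds with $x_\infty$ in place of $x_n$. Finally, $F_k\to y$ in $L^1$, so $a_kAx_\infty\to y-b$ in $L^1$. Therefore $a_k$ converges in $L^1(\overline{Ax_\infty}\,d\ell)$ to an admissible $a_\infty$, and $F(x_\infty,a_\infty)=y$. □

For Algorithm M we use the following form of [1, Theorem 2.9], combined with the Łojasiewicz inequality of [3]. Let $\Phi$ be real analytic near the closure of a bounded sequence $(p_k)$ in a polyhedron $Q$, and let $\mathcal N_Q$ denote the normal cone. Suppose that, for some $c,C>0$,

$$\Phi(p_k)-\Phi(p_{k+1})\ge c|p_{k+1}-p_k|^2,\qquad\operatorname{dist}\left(-\nabla\Phi(p_{k+1}),\mathcal N_Q(p_{k+1})\right)\le C|p_{k+1}-p_k|. \tag{13}$$

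Then $(p_k)$ converges.

**Theorem 4.2** Let $\Omega$ and $\Sigma$ be finite, $\eta=y$ and $\varepsilon_k=0$. For every positive $x_0$ and every admissible $a_0$, the iterates of Algorithm M converge to a solution of (2).

**Proof:** Let $p_k=(\xi_k,a_k)$ with $\xi_k=\sqrt{x_k}$, let $\Phi(\xi,a)=d(y,F(\xi^2,a))$, and let $Q=\mathbb R^\Omega\times[\kappa,1]^\Lambda$. The iterates are bounded. As $f_k\le f_0$, the functions $F_k$ are bounded away from zero on $\{y>0\}$. Thus $N_k$ is bounded, and $\Phi$ is analytic near the closure of the sequence.

On lines with $\bar y=0$ we have $a_k=\kappa$ for $k\ge1$. Hence (5) and Lemma 2.1(i) give the first condition in (13) for $k\geq1$. Next, componentwise,

$$|\xi_k(D_k-N_k)|=D_k\left(1+\sqrt{N_k/D_k}\right)|\xi_{k+1}-\xi_k| .$$

This bounds $\nabla_\xi\Phi(p_k)$, and by Lipschitz continuity also $\nabla_\xi\Phi(p_{k+1})$, by $C|p_{k+1}-p_k|$. Together with (6), it gives the second condition. So $(x_k,a_k)$ converges, and so does $N_k/D_k$.

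If $z(t)>0$, then $N_k(t)>0$ and $x_k(t)>0$ for all $k$. Boundedness of $x_k(t)$ forces $\lim N_k(t)/D_k(t)\le1$. Moreover, $\int x_k(D_k-N_k)=\int D_k(x_k-x_{k+1})\to0$, and $\liminf J_k\ge0$ by (6). Passing to the limit in (9) gives $f_k\to0$. □

## 5 The case of noisy data

We now prove the main estimate for Algorithm M. It holds in any dimension and includes the case $\delta=0$.

**Theorem 5.1** Let $z\le Mx_0$ with $M\ge1$, let $\varepsilon_k>0$, and put $L_k=1+\ln(M/\varepsilon_k)$. For every admissible $a_0$, Algorithm M satisfies

$$f_k\le\frac{2\delta}{\kappa^2}+C\,\frac{L_k^2}k,\qquad k\ge1, \tag{14}$$

where $C$ depends only on $\kappa$, $\|x_0\|_1$ and $\|y\|_1$.

**Proof:** All constants below depend only on these three numbers. By Lemma 2.1(iii), $\|\eta\|_1\le2\|y\|_1+1$, so $\|x_k\|_1\le C$. From $F_0\ge\kappa y/M$ we get $f_0\le CL_1$. Put $s_k=(f_k-f_{k+1})^{1/2}$.

*Step 1: one iteration.* By (3), we have $N_k/D_k\le x_{k+1}/x_k$ and

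$$x_k(D_k-N_k)\le|x_k-x_{k+1}|+\varepsilon_{k+1}x_0 .$$

By (5) and Lemma 2.1(ii), $\|x_k-x_{k+1}\|_1\le Cs_k$. By (5), (6) and the Cauchy-Schwarz inequality, $J_k\ge-Cs_{k-1}$. Thus (9) gives, for $k\ge1$,

$$\kappa f_k-\frac\delta\kappa\le\int W_k\ln\frac{x_{k+1}}{x_k}+C\left(s_{k-1}+s_k+\frac1k\right). \tag{15}$$

*Step 2: the variation of the weights.* Let $W=zA^*\rho$. Then $0\le W_k\le W$, and $\int W\le\|\eta\|_1/\kappa$ because $Az\le y/\kappa$. We work on the set $\{W>0\}$. The Cauchy-Schwarz inequality for $P(t,\cdot)$ gives

$$(W_k-W_{k-1})^2\le W\,zA^*\!\left((a_k-a_{k-1})^2\rho\right).$$

Hence, by (5),

$$\int\frac{(W_k-W_{k-1})^2}W\le\frac1\kappa\int_\Lambda\bar\eta\,(a_k-a_{k-1})^2\le\frac2\kappa s_{k-1}^2. \tag{16}$$

Define

$$\lambda_k=\ln\frac W{x_k},\qquad\nu_k=\left(\ln\frac{x_k}W\right)_+,\qquad\omega=\left(\ln\frac Wz-1\right)_+ .$$

The floor ensures that $z/x_k\le M/\varepsilon_k$, and therefore $|\lambda_k|\le L_k+\nu_k+\omega$. Since $(\ln p)^2\le p$ for $p\ge1$, we have $\int W\nu_k^2\le\|x_k\|_1\le C$. Since $p(\ln p-1)_+\le\varphi(p,1)$, Jensen's inequality gives

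$$\int W\omega\le\int z\,\varphi(A^*\rho,1)\le\int Az\,\varphi(\rho,1)\le\frac\delta\kappa .$$

Combining these bounds with (16), we find

$$\int W|\lambda_k|\le CL_k,\qquad\int|W_k-W_{k-1}|\,|\lambda_k|\le CL_ks_{k-1}+\frac\delta\kappa. \tag{17}$$

*Step 3: summation by parts.* For $n\ge2$,

$$\sum_{k=n+1}^{2n-1}W_k\ln\frac{x_{k+1}}{x_k}=W_{n+1}\lambda_{n+1}-W_{2n-1}\lambda_{2n}+\sum_{k=n+2}^{2n-1}(W_k-W_{k-1})\lambda_k .$$

Sum (15) over $n<k<2n$. Use (17), the inequality $f_k\ge f_{2n}$, and $\sum_{k=n}^{2n-1}s_k\le\sqrt{n(f_n-f_{2n})}$. The result is

$$(n-1)\,\kappa\left(f_{2n}-\frac{2\delta}{\kappa^2}\right)\le CL_{2n}\left(1+\sqrt{n(f_n-f_{2n})}\right).$$

Let $E_n=n(f_n-2\delta/\kappa^2)_+$. If $E_{2n}>0$, then $n(f_n-f_{2n})\le E_n$. In all cases, therefore,

$$E_{2n}\le CL_{2n}\left(1+\sqrt{E_n}\right)\le\tfrac12E_n+C'L_{2n}^2 .$$

The sequence $L_k$ is nondecreasing, and $E_1,E_2\le2f_0\le CL_1$. By induction, $E_n\le CL_n^2$ whenever $n$ is a power of $2$. For general $k$, choose such an $n$ with $n\le k<2n$ and use $f_k\le f_n$. □

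**Remarks.**

- For exact data, (14) gives $f_k\to0$ even for floors as small as $\exp(-o(\sqrt k))$.
- On $n$ equal voxels with constant $x_0$, one may take $M=\max\{1,n\|z\|_1/\|x_0\|_1\}$. The discretization then enters (14) only through $\ln n$.

For Algorithm E we need stability of each fixed iterate.

**Lemma 5.2** Let (B) hold and fix $k$. For Algorithm E, $x_k^\delta\to x_k$ and $F_k^\delta\to F_k$ in $L^1$ as $\delta\to0$. Moreover, $\limsup_{\delta\to0}d(z,x_k^\delta)\le d(z,x_k)$ for every solution $(z,a^\dagger)$ with $a^\dagger$ admissible and $d(z,x_0)<\infty$.

**Proof:** We argue by induction and may pass to subsequences. Suppose that $x_k^\delta\to x_k$. We may assume that $Ax_k^\delta\to Ax_k$ and $y^\delta\to y$, both almost everywhere and in $L^1(U)$ for almost every line.

On a line with $\overline{Ax_k}>0$, the function minimized by $a_k$ is strictly convex or strictly increasing. The derivatives of its noisy counterparts converge pointwise, by dominated convergence. So $a_k^\delta\to a_k$ on these lines. It follows that $F_k^\delta\to F_k$ in $L^1$, and that $r_k^\delta\to r_k$ almost everywhere on $\{Ax_k>0\}$. Since $r_k^\delta\le K$,

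$$\int x_k|R_k^\delta-R_k|\le\int Ax_k\left|a_k^\delta(r_k^\delta-1)-a_k(r_k-1)\right|\to0 .$$

As $R_k^\delta\le K$, this gives $x_{k+1}^\delta\to x_{k+1}$.

For the last claim, it suffices to show that $\liminf\int z\ln R_j^\delta\ge\int z\ln R_j$ for each $j$. Since $d(z,x_j)<\infty$, we know that $R_j^\delta\to R_j$ in measure with respect to $z\,dt$. Jensen's inequality gives $\ln R_j^\delta\ge-A^*q^\delta$ on $\{z>0\}$, where

$$q^\delta=F_j^\delta/y+(\ln(y/y^\delta))_+\quad\text{on }\{y>0\}.$$

Now $y(\ln(y/y^\delta))_+\le\varphi(y,y^\delta)+|y-y^\delta|$, which tends to zero in $L^1$. Hence $q^\delta$ converges in $L^1(y\,ds)$, and $A^*q^\delta$ converges in $L^1(z\,dt)$. Fatou's lemma, applied to $\ln R_j^\delta+A^*q^\delta$, finishes the proof. □

## 6 A stopping rule for the algorithms

For $\delta>0$ we use the discrepancy principle

$$k_*=k_*(\delta)=\min\{k:\ d(y^\delta,F_k^\delta)\le\tau\delta\}. \tag{18}$$

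Whenever $k_*$ is finite, Lemma 2.1 gives

$$\|F_{k_*}^\delta-y\|_1=O(\sqrt\delta). \tag{19}$$

**Theorem 6.1** Let $z\le Mx_0$, let $\varepsilon_k=k^{-p}$ with $p\ge1$, and let $\tau>2/\kappa^2$. For Algorithm M, the index $k_*$ is finite, and $k_*=O(\delta^{-1}\ln^2\delta)$ as $\delta\to0$.

**Proof:** By (14), the inequality in (18) holds as soon as $CL_k^2/k\le(\tau-2/\kappa^2)\delta$. □

**Theorem 6.2** Let (B) hold, let $d(z,x_0)<\infty$, and let $\tau>16K/\kappa^2$. Then Algorithm E has the following properties.

i) $d(z,x_{k+1}^\delta)\le d(z,x_k^\delta)$ for $k<k_*$, and $k_*=O(\delta^{-1})$.

ii) With $(x_\infty,a_\infty)$ as in Theorem 4.1,

$$\lim_{\delta\to0}\|x_{k_*}^\delta-x_\infty\|_1=0,\qquad\lim_{\delta\to0}\int|a_{k_*}^\delta-a_\infty|\,Ax_\infty=0 .$$

**Proof:** i) By Lemma 2.1(i),

$$d(y,F_k^\delta)\ge\tfrac12\left\|\sqrt{y^\delta}-\sqrt{F_k^\delta}\right\|_2^2-\delta\ge\frac{f_k^\delta}{8K}-\delta .$$

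So for $k<k_*$, inequality (8) yields

$$d(z,x_k^\delta)-d(z,x_{k+1}^\delta)\ge\left(\frac{\kappa\tau}{8K}-\frac2\kappa\right)\delta>0 .$$

Summation bounds $k_*$. The same inequality holds with $x_\infty$ in place of $z$.

ii) It suffices to consider sequences $\delta\to0$ along which $k_*$ is constant or tends to infinity.

If $k_*=k$, Lemma 5.2 and (19) give $x_k^\delta\to x_k$ and $F_k=y$. The exact iteration is then stationary from step $k$ on, so $x_k=x_\infty$.

If $k_*\to\infty$, part (i) and Lemma 5.2 give, for every $m$,

$$\limsup d(x_\infty,x_{k_*}^\delta)\le\limsup d(x_\infty,x_m^\delta)\le d(x_\infty,x_m).$$

Let $m\to\infty$ and apply Lemma 2.1.

In both cases $x_{k_*}^\delta\to x_\infty$. Together with (19), this gives $a_{k_*}^\delta Ax_\infty\to y-b=a_\infty Ax_\infty$ in $L^1$. □

The next example shows that the likelihood can have spurious local maxima. It also shows that the factor $2/\kappa^2$ in (14) cannot be replaced by an absolute constant.

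**Example 6.3** Take two voxels, two lines, two TOF bins and $b=0$. Let $\mu_1=(\frac23,\frac13)$, $\mu_2=(\frac13,\frac23)$ and $I=d(\mu_1,\mu_2)=d(\mu_2,\mu_1)$. Voxel $i$ emits into line $i$ with probability $1-\epsilon$, and into the other line with probability $\epsilon$. Its TOF profile is $\mu_i$ in both cases. Fix $\gamma\in(0,1)$, and let $\eta$ equal $\mu_2$ on line 1 and $\gamma\mu_1$ on line 2.

The residual is at least the sum, over the lines, of $\bar\eta$ times the divergence between the normalized profiles. Equality holds when $a$ matches the line totals. For small $\epsilon$, the residual therefore exceeds $(1+\gamma/2)I$ on $\{x(1)=x(2)\}$, and it exceeds $I/2$ on $\{x(1)\ge x(2)\}$.

Let $\kappa=\gamma\epsilon$, $z=(0,1/\epsilon)$ and $x_0=(1/\epsilon,\zeta)$, with $a^\dagger$ and $a_0$ matching the line totals. Then $\delta=d(\eta,y)=\gamma I$, while $f_0<(1+\gamma/2)I$ for small $\zeta>0$. The residual is convex in $x$ and does not increase in either half step, so neither algorithm can cross the diagonal. Hence $f_k>\delta/(2\gamma)$ for all $k$.

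## 7 Application to time-of-flight tomography

Let $\Omega$ be a disc in the plane. Put $n_\theta=(\cos\theta,\sin\theta)$ and $e_\theta=(-\sin\theta,\cos\theta)$. Lines are pairs $\ell=(\theta,v)$, with measure $d\theta\,dv/2\pi$, and $U=\mathbb R$. For a probability density $w$ on $\mathbb R$, the operator

$$Ax(\theta,v,u)=\int x(vn_\theta+\sigma e_\theta)\,w(u-\sigma)\,d\sigma$$

satisfies (A1). Let $\mathcal W(x,z)$ be the 1-Wasserstein distance between $x/\|x\|_1$ and $z/\|z\|_1$. We need a stable form of the uniqueness theorem of [5] that allows merely measurable $a$. As in [5], part (ii) rests on consistency conditions for the data.

**Proposition 7.1** Consider pairs $(x,a)$ with $x\ge0$ and $a$ admissible.

i) If $F(x_n,a_n)\to y$ in $L^1$, then $\mathcal W(x_n,z)\to0$.

ii) If $z$, extended by zero, is Lipschitz on $\mathbb R^2$, then $\mathcal W(x,z)\le C\|F(x,a)-y\|_1^{\gamma}$. Here $\gamma>0$ is an absolute constant and $C=C(z,w,\kappa,\Omega)$.

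**Proof:** With $c=a^\dagger/a\in[\kappa,\kappa^{-1}]$ we have

$$Ax-cAz=(F(x,a)-y)/a. \tag{20}$$

In particular, $\|x\|_1$ is bounded above and away from zero when the residual is small.

i) Pass to a subsequence along which $x_n$ converges weakly to a measure $\xi$, and $c_n$ converges weakly* to some $c$. Put $c_\theta(t)=c(\theta,t\cdot n_\theta)$. Test (20) with $g(\theta)\exp(-i\zeta\cdot(vn_\theta+ue_\theta))$, for bounded $g$. For each $\zeta\in\mathbb R^2$ and almost every $\theta$, this gives

$$\hat w(\zeta\cdot e_\theta)\left[\hat\xi(\zeta)-\widehat{c_\theta z}(\zeta)\right]=0 .$$

The first factor is nonzero for small $\zeta$, and the second is analytic in $\zeta$. Hence $\xi=c_\theta z$ for almost every $\theta$. The density of $\xi$ with respect to $z$ thus takes equal values at $t$ and $t+\sigma e_\theta$, for almost all $(t,\sigma,\theta)$ with both points in $\{z>0\}$. By polar coordinates, it is constant.

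ii) We may assume that $\epsilon=\|F(x,a)-y\|_1^{1/3}$ is small. Let $m_j^x(\ell)=\int\sigma^jx(vn_\theta+\sigma e_\theta)\,d\sigma$ and $m_j=m_j^z$. Lipschitz norms below include the supremum norm.

Let $q$ be the restriction of $x-c(\ell)z$ to the line $\ell$. Near zero we have $|\hat q|\le2\|w*q\|_1$ and $|\hat q'''|\le C\|q\|_1$. Central differences of step $\epsilon$ bound the moments of $q$ of order at most two by $C(\epsilon^{-2}\|w*q\|_1+\epsilon\|q\|_1)$. Integrating over the lines and using (20), we get

$$\|m_j^x-cm_j\|_1\le C\epsilon,\qquad j=0,1,2. \tag{21}$$

Let $\alpha,\beta$ be Lipschitz functions of $(\theta,v)$. At a fixed point $t$, we have $\partial_\theta v=\sigma$ and $\partial_\theta\sigma=-v$. Integrating the total $\theta$-derivative of $\alpha+\sigma\beta$ against $x(t)\,dt\,d\theta$ gives

$$\int_\Lambda\left[m_0^x\alpha_\theta+m_1^x(\alpha_v+\beta_\theta)+m_2^x\beta_v-v\,m_0^x\beta\right]=0 .$$

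For $x=z$ this says that $\partial_\theta m_0+\partial_vm_1=0$ and $\partial_\theta m_1+\partial_vm_2=-vm_0$. The integrand for $z$ is therefore $\operatorname{div}V$, where $V=(m_0\alpha+m_1\beta,\ m_1\alpha+m_2\beta)$. By (21),

$$\left|\int_\Lambda c\operatorname{div}V\right|\le C\epsilon\,\|(\alpha,\beta)\|_{\rm Lip}. \tag{22}$$

Put $\mu=\epsilon^{1/23}$, and let $\Lambda_\mu$ be the set of lines meeting $\{z\ge\mu\}$. On $\Lambda_\mu$ we have $m_0\ge\mu^2/C$. A bound of the same form holds on its $h$-neighbourhood, if $h$ is a small multiple of $\mu^2$. There,

$$m_0m_2-m_1^2\ge\frac{m_0^4}{12\|z\|_\infty^2}\ge\frac{\mu^8}C .$$

So every Lipschitz field $V$ supported in this neighbourhood comes from a pair with $\|(\alpha,\beta)\|_{\rm Lip}\le C\mu^{-16}\|V\|_{\rm Lip}$. Take for $V$ a mollifier of width $h$ times a unit vector. By (22), the mollification $c_h$ of $c$ satisfies

$$|\nabla c_h|\le C\epsilon\mu^{-16}h^{-3}\le C\mu\quad\text{on }\Lambda_\mu .$$

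Any two lines of $\Lambda_\mu$ are joined within $\Lambda_\mu$ by two rotations about points of $\{z\ge\mu\}$. Thus $|c_h-c_*|\le C\mu$ on $\Lambda_\mu$, for a constant $c_*\in[\kappa,\kappa^{-1}]$. Outside $\Lambda_\mu$ we have $m_0\le C\mu$. For Lipschitz $g$, replacing $c$ by $c_h$ in $\int gcm_0$ costs at most $Ch\|g\|_{\rm Lip}$. Hence

$$\left|\int_\Lambda g\,(m_0^x-c_*m_0)\right|\le C\mu\,\|g\|_{\rm Lip}.$$

Finally, let $\psi$ have Lipschitz norm at most one and support in a fixed disc, and mollify it at scale $\nu$. Fourier inversion in polar coordinates writes the mollified function as $\frac1{2\pi}\int g(\theta,t\cdot n_\theta)\,d\theta$, with $\|g\|_{\rm Lip}\le C\nu^{-3}$. It follows that $|\int\psi(x-c_*z)|\le C(\nu+\mu\nu^{-3})$. Choose $\nu=\mu^{1/4}$ and normalize. □

**Theorem 7.2** In planar TOF tomography, stop Algorithm M under the hypotheses of Theorem 6.1, or Algorithm E under those of Theorem 6.2. Then $\mathcal W(x_{k_*}^\delta,z)\to0$ as $\delta\to0$. If $z$ is Lipschitz on $\mathbb R^2$, then $\mathcal W(x_{k_*}^\delta,z)=O(\delta^{\gamma/2})$. For Algorithm E there is, moreover, a constant $\lambda>0$ such that

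$$\|x_{k_*}^\delta-\lambda z\|_1\to0,\qquad\int|a_{k_*}^\delta-a^\dagger/\lambda|\,Az\to0 .$$

**Proof:** The first two claims follow from (19) and Proposition 7.1. Part (i) of that proposition, applied to the constant sequence $(x_\infty,a_\infty)$, gives $x_\infty=\lambda z$. Now use Theorem 6.2. □

## 8 Conclusions

The Kullback-Leibler analysis of the EM algorithm extends globally to equation (2), although the likelihood is not concave. The price of not knowing the attenuation lies in constants depending on $\kappa$ and, for MLACF, in a squared logarithm.

Several questions remain open. In infinite dimensions, our analysis of MLACF needs the floor, and in Section 7 it yields only weak convergence of the images. Strong convergence of Algorithm E is proved only under (B). The exponent $\gamma$ in Theorem 7.2 is small, and we have not tried to optimize it. Finally, the proofs use that the factors $a(\ell)$ can be varied independently, so they do not cover methods that estimate an attenuation image directly.
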